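# Program Evaluation without Rate Conditions: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rambachan, Singh, and Viviano (2025) show that satellite images can replace a missing discrete outcome, with $n^{-1/2}$ inference and no rate condition on the algorithm that reads the images. We determine exactly which research designs have this property. We allow any causal graph over discrete and unstructured variables, any number of samples, any pattern of missing variables and stable mechanisms, and arbitrary hidden confounding. Our main result is a dichotomy. Either the causal parameter solves a polynomial equation in finitely many moments that holds for *every* representation of the unstructured data, or no estimator attains any rate of convergence outside a meager set of models. In the first case, any learned representation gives confidence sets that are valid in finite samples, a relevant one gives length of order $n^{-1/2}$, and such equations attain the exact local minimax bound at generic models. A finite linear system decides which case holds. For experiments in which treated outcomes are never measured, the criterion shows that a post-outcome variable is necessary, that controlling for an unstructured covariate destroys the guarantee, and that direct effects on the image need not destroy it.

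**Keywords:** Causal inference, data fusion, unstructured data, minimax theory, algebraic statistics.

## 1 Introduction

Program evaluations increasingly rely on images, text, and digital traces. These data are processed by algorithms whose accuracy nobody can bound. Standard inference with machine learning nonetheless assumes that such algorithms converge, typically faster than $n^{-1/4}$ (Chernozhukov et al., 2018).

Rambachan et al. (2025) give an important exception. Suppose a discrete outcome is missing from an experiment, and it causes a remotely sensed variable through a mechanism that also operates in a labeled sample. Then the treatment effect solves the same equation whichever features of the image the researcher uses. Poor features cost precision, but they create no bias. Our research question is how far this phenomenon extends. Which designs permit inference without rate conditions, and could some entirely different estimator deliver it where no such equation exists?

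Identification does not settle the question. As an example, a researcher may worry that terrain affects both poverty and satellite images, and may therefore control for a baseline image. The treatment effect remains identified by the formula of Rambachan et al. We show that it can no longer be estimated at any guaranteed rate. If the baseline image is instead modeled as a measurement of a discrete land type, $n^{-1/2}$ inference returns.

Our main contribution answers the question for every design in a broad class (Theorem 1). Suppose that *some* estimator attains *some* rate, however slow, on a topologically non-negligible set of models. We prove that the parameter then solves a polynomial equation in finitely many moments that is valid for all representations, and that it can be estimated at rate $n^{-1/2}$ near every model in an open dense set. If no such equation exists, $n^{-1/2}$ inference requires pilot estimates that converge at a polynomial rate. Thus the strategy of Rambachan et al., extended from ratios to polynomial equations, covers every design in which rate conditions can be avoided.

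Our second contribution makes the dichotomy decidable (Theorem 2). Two things are unbounded in the problem: the complexity of the hidden variables, and the number of features that might be needed. We remove the first by constructing algebraically independent coordinates for an arbitrary design. We remove the second by bounding the number of features explicitly. What remains is a rank computation.

Our third contribution concerns precision (Theorem 3). At generic models, the smallest variance available from these equations is the exact local minimax bound over all estimators. With one image per unit, it suffices to use functions of the predicted discrete variables. This extends the three predictions of Rambachan et al. to every such design.

Finally, we apply the criterion to satellite images in Section 5.

### 1.1 Related Work

Our analysis differs from earlier work in two ways: (i) it treats a whole class of designs, and (ii) its condition is both necessary and sufficient.

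Robins and Ritov (1997) show that an unknown propensity score and a continuous confounder preclude uniformly consistent estimation; see also Aronow et al. (2021). Shah and Peters (2020) prove an analogous result for conditional independence tests. Our Lemma B.1 uses their idea of hiding structure at a scale finer than the sample can resolve. Balakrishnan et al. (2023) introduce minimax analysis over neighborhoods of black-box pilot estimates, and Jin and Syrgkanis (2025) obtain sharp bounds for a class of linear functionals of regressions. Those papers find exact exponents for their functionals, which we do not. They do not characterize the designs in which pilot accuracy is irrelevant.

On the positive side, Mackey et al. (2018) study higher-order orthogonality, and Argañaraz and Escanciano (2023) study when first-order orthogonal moments exist. Equations that hold for every representation are known in particular models, including label shift (Lipton et al., 2018) and linear instrumental variables (Chen et al., 2020). We prove a converse for our class of designs.

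The data fusion literature studies identification (Bareinboim and Pearl, 2016). Sufficient conditions are available with partially observed samples (Lee and Bareinboim, 2020) and with proxies (Miao et al., 2018; Schott, 2026). Recent estimators for proxy models impose product rate conditions (Guo et al., 2026). Our criterion concerns estimation, and it covers designs that depend on inverting a measurement mechanism.

Our algebraic tools have several antecedents. Allman et al. (2009) and García-Puente et al. (2010) study generic and algebraic identification in latent class and linear models. Lemma 1 builds on the connected-set parameters of Drton and Richardson (2008), and on the perturbation argument by which Evans (2018) finds the dimension of a discrete model with hidden variables. We need a version that holds jointly across samples and interventions. The principle that generic forms behave like independent variables comes from commutative algebra (Ananyan and Hochster, 2020). We prove the elementary case that we use.

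## 2 Model and Assumptions

### 2.1 Goal: Inference using Unstructured Data

A *design* has variables $X_1,\dots,X_p$ in causal order. A variable $i\in\mathcal V$ is *discrete*, with values in $\{0,\dots,k_i-1\}$. A variable $j\in\mathcal R$ is *unstructured*, with values in $[0,1)$. The interval is only an encoding: every atomless standard probability space is isomorphic to it.

Each variable has a finite list of *mechanisms*. A mechanism $\mu$ has a set of parents among the earlier variables and a conditional density $f_\mu$, with respect to counting or Lebesgue measure. A *regime* $s$ selects one mechanism $s(i)$ for each variable. Its distribution $P_s$ has density $\prod_i f_{s(i)}$. There are finitely many regimes. A mechanism is stable across two regimes when both select it.

Some regimes are *samples*. From each sample we observe $n$ independent units, for which a specified subset of the variables is recorded. Samples are independent, and $V_s$ denotes the discrete variables recorded in sample $s$. The remaining regimes describe counterfactuals. An unstructured variable that is never recorded is an unrestricted hidden confounder or mediator. A discrete variable that is never recorded is a latent class.

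**Definition 1** (Causal parameter)**.** The parameter $\theta$ is a fixed polynomial in the probabilities $P_s(X_{\mathcal V}=x)$, where $s$ ranges over all regimes.

**Example 1** (Remotely sensed outcome)**.** There is a binary outcome $Y$ and an image $R$. The control arm $s=0$ and treated arm $s=1$ record $R$. The labeled sample $s=o$ records $(Y,R)$. Each sample has its own mechanism for $Y$, and all share one mechanism for $R$ given $Y$. The parameter is $\theta=P_1(Y=1)-P_0(Y=1)$. This is the basic design of Rambachan et al. (2025). ▲

**Example 2** (Two sensors and no labels)**.** Drop the labeled sample from Example 1. Let both arms record two images $R_1,R_2$, each with one mechanism whose only parent is $Y$. This is the design of Hui and Walter (1980), with unstructured measurements. ▲

### 2.2 Main Assumption: No Structure

**Assumption 1** (No structure)**.** Each mechanism is either known or unknown.

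i. A known mechanism, such as a randomization or an intervention, belongs to a discrete variable and has only discrete parents.

ii. An unknown mechanism may be any conditional density.

A *model* $M$ lists the unknown densities. Let
$$\|M-M'\|_1=\sum_\mu\|f_\mu-f'_\mu\|_1,\qquad \|M-M'\|_\infty=\max_\mu\|f_\mu-f'_\mu\|_\infty ,$$
where norms are taken over both the variable and its parents. Under $\|\cdot\|_1$, the set $\mathcal M$ of models is a convex, complete metric space. Topological terms refer to this metric. A set is *meager* if it is a countable union of nowhere dense sets.

A ball in $\mathcal M$ represents what remains uncertain after a learner has estimated every mechanism to a fixed accuracy. A procedure that needs no rate condition should work uniformly on such a ball.

A *step model of resolution $K$* is one whose densities depend on each unstructured variable only through its cell $[a/K,(a+1)/K)$, for $a=0,\dots,K-1$. Step models are dense in $\mathcal M$.

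## 3 Main Result: A Dichotomy

### 3.1 Equations that Hold for Every Representation

A *representation* of dimension $L$ is a collection $H=(H_{j\ell})$ of bounded measurable functions, for $j\in\mathcal R$ and $\ell=1,\dots,L$. Its moment vector $m(M,H)$ collects
$$\mathbb E_s\Big[1\{V_s=v\}\prod_{j\in B}H_{j\ell_j}(X_j)\Big]\tag{1}$$
over all samples $s$, values $v$, subsets $B$ of the unstructured variables recorded in $s$, and indices $(\ell_j)_{j\in B}$. The *grid representation* $H^K$ has dimension $K-1$ and consists of the indicators of cells $1,\dots,K-1$.

For a polynomial $F(m,t)$ of degree $d\ge1$ in $t$, let $\Delta_F(m)$ be the resultant in $t$ of $F$ and $\partial_tF$. It is nonzero exactly when $F(m,\cdot)$ has $d$ distinct complex roots. When $d=1$, it is the coefficient on $t$.

**Definition 2** (Universal estimating equation)**.** The polynomial $F$ is a *universal estimating equation* of dimension $L$ if
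$$F\{m(M,H),\theta(M)\}=0$$
for every model $M$ and every representation $H$ of dimension $L$, and $\Delta_F\{m(M,H)\}\ne0$ for at least one pair $(M,H)$. For any such pair, we call $(F,H)$ *relevant* at $M$.

In Example 1, the formula of Rambachan et al. corresponds to
$$F=t\operatorname{Cov}_o(Y,H)-\operatorname{Var}_o(Y)(\mathbb E_1H-\mathbb E_0H).$$
In Example 2, let $C_s=\operatorname{Cov}_s(H_1,H_2)$ and $\delta=\prod_{j=1,2}(\mathbb E_1H_j-\mathbb E_0H_j)$. Direct substitution verifies the equation
$$F=t^2\{\delta^2+2\delta(C_0+C_1)+(C_1-C_0)^2\}-\delta^2 .$$
Its two roots reflect the fact that, without labels, the two outcome values can be interchanged.

### 3.2 Main Result: The Parametric Rate or No Rate

**Theorem 1** (Dichotomy)**.** For every design satisfying Assumption 1, the following are equivalent.

i. Some estimator is uniformly consistent on some nonempty open set of models.

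ii. For some $a_n\to0$, some estimator has error $O_p(a_n)$ at every model in a non-meager set.

iii. A universal estimating equation exists.

iv. Every model in an open dense set has a neighborhood on which some estimator has error $O_p(n^{-1/2})$ uniformly.

If these conditions fail, then for every step model $M_0$ there are $c,\kappa>0$ such that, for all $\varepsilon\in(0,1]$, all $n$, and all estimators $\widehat\theta$,
$$\sup_{\|M-M_0\|_\infty\le\varepsilon}\Pr\nolimits_M\{|\widehat\theta-\theta(M)|\ge c\varepsilon^\kappa\}\ge\tfrac12 .\tag{2}$$

We call a design *rate-free* when these conditions hold.

Conditions (i) and (ii) place no restriction on the form of the estimator. It may use higher-order corrections or a growing number of features. Whenever such an estimator succeeds, a fixed polynomial in finitely many moments also succeeds, and at the parametric rate.

The bound (2) does not improve with $n$. It holds when $M_0$ is known and all unknown densities are bounded away from zero and infinity. In a design that is not rate-free, error of order $n^{-1/2}$ therefore requires pilot accuracy $\varepsilon=O(n^{-1/(2\kappa)})$. We do not claim that $\kappa$ is sharp.

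**Remark 1** (Digital images)**.** The lower bound does not depend on infinite precision. For probability $1/3$ in place of $1/2$, its proof uses step models of resolution $O(n^2)$. These involve only $2\log_2n+O(1)$ bits of each image.

### 3.3 Deciding Which Case Holds

Condition (iii) quantifies over all models, representations, and dimensions. We now reduce it to a finite calculation.

The *lineage* of variable $i$ in regime $s$ is the set of mechanisms
$$\tau_s(i)=\{s(i)\}\cup\bigcup_{j}\tau_s(j),$$
where $j$ ranges over the *unstructured* parents of $s(i)$. Its *inputs* are the discrete parents of the mechanisms in it. The lineages of two different variables *overlap* if they share a mechanism. A shared mechanism necessarily belongs to an unstructured variable.

An *atom* is a triple $(\tau,x,a)$. Here $\tau$ is a lineage of a variable $i$ whose own mechanism is unknown, and $x$ is a value of its inputs. The index $a$ lies in $\{1,\dots,k_i-1\}$ if $i$ is discrete, and in $\{1,\dots,L\}$ otherwise. A *cluster* is a nonempty set of atoms, at distinct variables, that is connected under overlap.

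Introduce a symbol $g_\alpha$ for each atom and a real coordinate $q_c$ for each cluster. Let $\langle\cdot\rangle$ be the linear map that sends a product of atoms at distinct variables to the product of $q_c$ over its connected components, with $\langle1\rangle=1$. Set $g_{\tau,x,0}=1-\sum_{a\ge1}g_{\tau,x,a}$. For a known mechanism, let $g$ be the known probability. For a value $x$ of all discrete variables, define
$$G_s(x,B,\ell)=\Big\langle\prod_{i\in\mathcal V}g_{\tau_s(i),x,x_i}\prod_{j\in B}g_{\tau_s(j),x,\ell_j}\Big\rangle,\tag{3}$$
where each atom reads its inputs from $x$.

Summing (3) over unrecorded discrete variables gives a polynomial in $q$ for each moment in (1). Substituting $G_s(x,\emptyset)$ for $P_s(X_{\mathcal V}=x)$ gives a polynomial for $\theta$. Denote the resulting map by $\Phi_L:q\mapsto(m,\theta)$.

**Lemma 1** (Free coordinates)**.** Fix $L\ge1$ and let $K=L+1$.

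i. For every model $M$ and representation $H$ of dimension $L$, there is a $q$ with $\Phi_L(q)=(m(M,H),\theta(M))$.

ii. There are an integer $N$ and a nonempty open set $\mathcal Q$ such that, for each $q\in\mathcal Q$, some step model $M$ of resolution $KN$ satisfies $\Phi_L(q)=(m(M,H^K),\theta(M))$.

Now set $L=1$ and write $q=(\gamma,z)$. The vector $\gamma$ collects the clusters whose atoms are all at discrete variables. For any other cluster $c$, let $B(c)$ be the set of unstructured variables at which it has atoms. The parameter is a polynomial $\theta(\gamma)$, and the moments are polynomials $m_1(\gamma,z),m_2(\gamma,z),\dots$. Discard any $z_c$ that appears in no moment, and let
$$L_0=\max\Big[1,\ \max_{j\in\mathcal R}\#\{c:j\in B(c)\}\Big].$$
Let $\mathcal Z_B$ be the span of the monomials $z_{c_1}\cdots z_{c_h}$ for which $B(c_1),\dots,B(c_h)$ partition $B$, with $\mathcal Z_\emptyset=\mathbb R$. Consider a vector $u$ and polynomials $w_c\in\mathcal Z_{B(c)}$ satisfying
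$$u^\top\nabla_\gamma m_b+\sum_c w_c\,\frac{\partial m_b}{\partial z_c}=0\quad\text{identically in }z,\text{ for every moment }b.\tag{4}$$
This is a finite linear system in $u$ and the coefficients of the $w_c$. It describes changes $u$ in the discrete part of the model that changes in the images can conceal. Below, *generic* means outside the zero set of a nonzero polynomial.

**Theorem 2** (Complete criterion)**.** For every design satisfying Assumption 1, the following are equivalent.

i. The design is rate-free.

ii. A universal estimating equation of dimension $L_0$ exists.

iii. For generic $\gamma$, every solution of (4) satisfies $u^\top\nabla\theta(\gamma)=0$.

Suppose the known probabilities and the coefficients of $\theta$ are rational. Then Gaussian elimination over $\mathbb Q(\gamma)$ decides (iii). When it holds, a search over rational polynomials $F$ with $F\circ\Phi_{L_0}\equiv0$ and nonvanishing resultant terminates with an equation. The computation may be large, but it uses no data.

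For intuition, return to Example 1. Here $\gamma=(y_0,y_1,y_o)$ collects the outcome probabilities, and $z_y$ stands for $\mathbb E(H\mid Y=y)$. The nontrivial moments are $y_o$, $y_oz_1$, $(1-y_o)z_0$, and $(1-y_s)z_0+y_sz_1$ for $s=0,1$. The first three force $u_o=0$ and $w_0=w_1=0$. The others then give $u_s(z_1-z_0)\equiv0$, so $u=0$.

## 4 Estimation and Inference

Throughout this section, the design is rate-free and $F$ is a universal estimating equation of degree $d$ in $t$.

### 4.1 Inference with Any Learned Representation

Let $r$ be the dimension of $m$, and let $\Theta$ be a compact interval containing the range of $\theta$. Let $\Lambda$ be the maximum of $\|\nabla_mF\|_1$ on $[0,1]^r\times\Theta$.

**Algorithm 1** (Inference)**.** Split each sample into a TRAIN fold and a TEST fold, the latter of size $n$.

1. On TRAIN, learn a representation $\widehat H$ with values in $[0,1]$, by any method.
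2. On TEST, compute the sample analogue $\widehat m$ of (1).
3. With $\rho_n=\{\log(2r/\alpha)/(2n)\}^{1/2}$, report $\mathcal C_n=\{t\in\Theta:|F(\widehat m,t)|\le\Lambda\rho_n\}$.

For fixed $H$, write $\Sigma(M,H)/n$ for the covariance matrix of $\widehat m$. For a relevant pair, define
$$\sigma^2(M;F,H)=\lambda^\top\Sigma(M,H)\lambda,\qquad\lambda=-\frac{\nabla_mF}{\partial_tF}\{m(M,H),\theta(M)\}.$$

**Proposition 1** (Validity and precision)**.**

i. For every model, learner, and sample size, $\mathcal C_n$ covers $\theta$ with probability at least $1-\alpha$. If $\Delta_F(\widehat m)\ne0$, it is a union of at most $d$ intervals with total length at most $C\rho_n/|\Delta_F(\widehat m)|$. The constant $C$ depends only on $F$ and $\Theta$.

ii. Suppose $\widehat H\to\widetilde H$ in $L^1$, in probability, where $(F,\widetilde H)$ is relevant at $M$. Let $\widehat\theta$ be the real root of $F(\widehat m,\cdot)$ nearest to a fixed value sufficiently close to $\theta$. Then $n^{1/2}(\widehat\theta-\theta)\rightsquigarrow\mathcal N\{0,\sigma^2(M;F,\widetilde H)\}$.

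When $d=1$, no root needs to be selected. Part (ii) then parallels Proposition 3 of Rambachan et al.

### 4.2 No Other Estimator is More Precise

Let $\sigma_*(M)$ be the infimum of $\sigma(M;F,H)$ over all relevant pairs, of all dimensions.

**Theorem 3** (Efficiency)**.** In a rate-free design, the following holds for every $M$ outside a meager set. The bound $\sigma_*(M)$ is finite. For every bounded continuous loss $\varphi\ge0$ that is a nondecreasing function of $|x|$,
$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\|M'-M\|_1<\varepsilon}\mathbb E_{M'}\,\varphi\big[n^{1/2}\{\widehat\theta-\theta(M')\}\big]=\mathbb E\,\varphi\{\sigma_*(M)Z\},$$
where $Z$ is standard normal. The same holds with $\limsup$ in place of $\liminf$.

The conclusions become concrete when only one unstructured variable $R$ is ever recorded. Pool the samples that record it, with equal weights. Let $W=(S,V_S)$ collect the sample indicator and the recorded discrete variables, and let $\mathrm{PRED}(R)=\Pr(W=\cdot\mid R)$.

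**Corollary 1** (Conditional moments and predictions suffice)**.** Suppose $R$ is the only recorded unstructured variable and $(F,H)$ is relevant at $M$.

i. The distributions of the $V_s$, together with the set of restrictions $\{g:\mathbb E[g(W)\mid R]=0\}$, determine $\theta(M)$ up to at most $d$ values.

ii. The bound $\sigma_*(M)$ is unchanged if representations are restricted to functions of $\mathrm{PRED}(R)$.

Rambachan et al. derive conditional moment restrictions, and they predict the outcome, treatment, and sample indicator. By Corollary 1, both steps carry over to every rate-free design with one image.

## 5 Research Designs using Satellite Images

Throughout this section, $Y$ is binary and $\theta=P_1(Y=1)-P_0(Y=1)$.

### 5.1 A Post-Outcome Variable is Necessary

**Proposition 2** (Necessity)**.** Suppose that regime 1 does not record $Y$, that its mechanism for $Y$ is unknown, and that the lineage $\tau_1(Y)$ occurs in no other regime. If the design is rate-free, then some variable's lineage in regime 1 has $Y$ as an input and does not overlap $\tau_1(Y)$.

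In words, something must be caused by the outcome without sharing an unstructured cause with it. This holds however many other samples and variables the design contains.

First, consider an image used as a surrogate (Athey et al., 2025). The image has a different mechanism in each sample, and $Y$ has one mechanism given the image. No variable has $Y$ as an input, so the design is not rate-free.

Second, add to Example 1 an unstructured covariate that is a parent of both $Y$ and $R$. The lineages of $Y$ and $R$ now overlap, so the design is not rate-free. This is true even if the covariate is always recorded and the labeled sample comes from the control population. Rambachan et al. impose smoothness for continuous covariates and leave high-dimensional covariates open. Some added restriction is unavoidable.

### 5.2 Stability Given a Continuous Outcome is Not Enough

Let $Y$ indicate poverty, and let an unstructured variable $C$ give the position of consumption within the poor or nonpoor range. Each sample has its own mechanisms for $Y$ and for $C$ given $Y$. All share one mechanism for $R$ given $(Y,C)$. The arms record $R$, and the labeled sample records $(Y,C,R)$.

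The lineage of $R$ now differs across samples. The treated arm has one nontrivial moment, $(1-y_1)z_0'+y_1z_1'$, whose coordinates appear in no other moment. Setting $u_{y_1}=1$ and $w'_0=w_1'=z_0'-z_1'$, with all other entries zero, solves (4) and changes $\theta$. By Theorem 2, the design is not rate-free.

### 5.3 Direct Effects Can be Accommodated

Let $U$ be an unrecorded discrete variable with $k$ values. The joint distribution of $(U,Y)$ is unrestricted in each sample, and there is one mechanism for $R$ given $(U,Y)$. The two arms record $R$. There are $J$ labeled samples, which record $(Y,R)$.

**Proposition 3** (Number of labeled samples)**.** This design is rate-free if and only if $J\ge k$. In that case, take $H$ of dimension $2k$ and $k$ labeled samples $j$. Let $A$ have columns $\mathbb E_j[1\{Y=y\}H]$, and let $b$ have entries $y\,P_j(Y=y)$, both indexed by $(j,y)$. Then
$$F=\det\begin{pmatrix}A&\mathbb E_1H-\mathbb E_0H\\ b^\top&t\end{pmatrix}$$
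is a universal estimating equation, with $\Delta_F=\det A$.

This inversion is of the kind used with proxies (Miao et al., 2018; Tsai et al., 2024). It has two useful readings.

First, $U$ may be the treatment itself. Two labeled regions where the program operates at different intensities then generically suffice, although neither records who was treated and the treatment affects the image directly. Neither part of Assumption 3 in Rambachan et al. holds in this design.

Second, $U$ may be a land type, measured by a baseline image $R_0$ whose only parent is $U$. One labeled sample that also records $R_0$ then suffices. Replace $\mathbb E_j[\,\cdot\,]$ in $A$ and $b$ with $\mathbb E_o[H_{0j}(R_0)\,\cdot\,]$, for $k$ features $H_{0j}$.

## 6 Recommendations for Practice

We suggest three steps for researchers who wish to avoid assumptions about a learner's accuracy.

**Step 1: Check the design before collecting data.** Specify which mechanisms are stable and which variables each sample records, and solve (4). If the criterion fails, changing the estimator will not help. The design must change, or an additional assumption must be defended.

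**Step 2: Learn features for precision.** If the criterion holds, coverage does not depend on the representation. Choose it to reduce $\sigma^2(M;F,H)$. With one image, start from predictions of the recorded discrete variables.

**Step 3: Report relevance and all roots.** The statistic $\Delta_F(\widehat m)$ controls the length of the confidence set. When $d>1$, selecting a root may require another equation or outside information.

Our results have limits. A rate-free design can have exceptional models, such as those with uninformative images, where confidence sets remain valid but do not shrink. Conversely, a meager set can matter in practice, since smoothness assumptions typically define such sets. Assumption 1 also excludes known mechanisms that read an unstructured variable, such as a known propensity score given an image. Extending the criterion to that case, and finding the sharp exponent in (2), remain open.

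# Appendix Materials

Appendix A constructs the free coordinates. Appendices B and C prove Theorems 1 and 2. Appendices D and E prove the results of Sections 4 and 5.

## A Free Coordinates

### A.1 Preliminaries

We use three published results.

**Fact 1** (Jacobian criterion; Ehrenborg and Rota, 1993)**.** The transcendence degree of the field generated by finitely many real polynomials equals the generic rank of their Jacobian. Thus, if a polynomial $\theta$ is algebraic over $\mathbb R(m)$, then $d\theta$ vanishes on $\ker dm$ at generic points. Otherwise, at generic points it does not.

**Fact 2** (Bochnak et al., 1998, Propositions 2.2.4 and 2.6.1)**.** A function whose graph is defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic function on $(1,\infty)$ is bounded by a power of $x$ for large $x$.

**Fact 3** (Local asymptotic minimax theorem; van der Vaart, 1998, Theorem 8.11)**.** Consider an i.i.d. parametric model that is differentiable in quadratic mean at a point, with nonsingular information $I$, and a parameter with derivative $\dot\theta$ there. For the losses in Theorem 3, the lower limit of the maximal risk of any estimator, over any neighborhood of the point, is at least $\mathbb E\varphi\{(\dot\theta I^{-1}\dot\theta^\top)^{1/2}Z\}$.

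If $M_k\to M$, each density $f_\mu$ converges in measure, and hence so does each joint density. By Scheffé's lemma, $M\mapsto P_s$ is continuous in total variation. Therefore $\theta$, $m(\cdot,H)$, and $\Sigma(\cdot,H)$ are continuous. Averaging densities over finer and finer dyadic grids preserves normalization and converges in $L^1$, so step models are dense.

### A.2 Proof of Lemma 1

1. *Every model has coordinates.* Give each mechanism $\mu$ of an unstructured variable an independent uniform variable $\xi_\mu$. The mechanism can be run by applying its conditional quantile function to $\xi_\mu$.

   For an atom $\alpha=(\tau,x,a)$ at variable $i$, run the unstructured mechanisms of $\tau$ in causal order, holding the discrete inputs at $x$. Let $g_\alpha$ be the resulting probability that $X_i=a$ if $i$ is discrete, and the resulting value of $H_{ia}(X_i)$ otherwise. This is a bounded function of the $\xi_\mu$ with $\mu\in\tau$.

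   For fixed $x$, the product $\prod_{j\in\mathcal R}f_{s(j)}$ is the joint density of the unstructured values generated in this way. Hence
$$\mathbb E_s\Big[1\{X_{\mathcal V}=x\}\prod_{j\in B}H_{j\ell_j}(X_j)\Big]=\mathbb E\Big[\prod_{i\in\mathcal V}g_{\tau_s(i),x,x_i}\prod_{j\in B}g_{\tau_s(j),x,\ell_j}\Big].\tag{5}$$
   Expand the right side into products of atoms. The connected components of each product depend on disjoint sets of the $\xi_\mu$, so they are independent. With $q_c=\mathbb E\prod_{\alpha\in c}g_\alpha$, expression (5) equals (3). This proves (i).

2. *The coordinates can be varied freely.* Put $k_j=K$ for unstructured $j$. For each cluster $c$, choose a spanning tree of its overlap graph and a root atom. For each tree edge $e$, take an independent uniform sign $\chi_{c,e}$, and assign it to a mechanism shared by the two endpoint lineages. For numbers $\zeta_c\in(-1,1)$ and an atom $\alpha$ at variable $i$, define
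$$g_\alpha=\frac1{k_i}+\eta\sum_{c\ni\alpha}\zeta_{c,\alpha}\prod_{e\ni\alpha}\chi_{c,e},$$
   where $\zeta_{c,\alpha}=\zeta_c$ if $\alpha$ is the root of $c$, and $\zeta_{c,\alpha}=1$ otherwise. Fix $\eta>0$ so small that $(g_{\tau,x,a})_{a=0}^{k_i-1}$ is always a probability vector. Each $g_{\tau,x,a}$ depends only on signs assigned to mechanisms in $\tau$.

   Expand $q_{c'}=\mathbb E\prod_{\alpha\in c'}g_\alpha$. In each term, every atom selects either the constant or one cluster containing it. The term has nonzero expectation only if every sign appears an even number of times. Since trees are connected, the atoms that select $c$ must then be none or all of $c$. Therefore
$$q_{c'}=\eta^{|c'|}\zeta_{c'}+\text{a polynomial in }(\zeta_c:c\subsetneq c').$$
   The map $\zeta\mapsto q$ has a nonsingular triangular Jacobian, so its image $\mathcal Q$ is open.

3. *These coordinates come from step models.* Let each unstructured variable carry a label in $\{0,\dots,L\}$ and a record. The record lists a lineage, the values of its inputs, and all signs assigned to mechanisms in that lineage. Let $N$ bound the number of possible records.

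   A mechanism of an unstructured variable draws the signs assigned to it. It forms its record from these signs, its own identity, its discrete parents, and the records of its unstructured parents. It then draws label $a$ with probability $g_{\tau,x,a}$. It outputs a uniform point in the subcell of cell $a$, of width $1/(KN)$, that corresponds to its record.

   An unknown mechanism of a discrete variable reads its lineage, inputs, and signs from its parents in the same way, and draws $a$ with probability $g_{\tau,x,a}$. For parent configurations that arise in no regime, use a uniform distribution.

   This defines one density per mechanism, and so a step model of resolution $KN$. No mechanism reads its parents' labels. Given the signs, the discrete variables and labels in regime $s$ have joint probability equal to the product of their $g$'s. Summing over labels outside $B$ gives (5) with $H=H^K$. As in Step 1, this equals (3). □

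### A.3 Equations and Algebraic Dependence

For $K=L+1$, let $\mathcal F_K$ be the family of step models of resolution $KN$, with $N$ from Lemma 1. It is a product of simplices. On it, $m(\cdot,H^K)$ and $\theta$ are polynomials in the conditional cell probabilities.

**Lemma A.1.** A polynomial in $(m,t)$ vanishes at $(m(M,H),\theta(M))$ for all $(M,H)$ if and only if it vanishes on the image of $\Phi_L$, and if and only if it vanishes for all $M\in\mathcal F_K$ with $H=H^K$. A universal estimating equation of dimension $L$ exists if and only if $\theta$ is algebraic over $\mathbb R(m)$. Here $(m,\theta)$ may be regarded as polynomials either in $q$ or on $\mathcal F_K$.

*Proof.* A polynomial that vanishes on $\mathcal F_K$ vanishes on $\Phi_L(\mathcal Q)$, by Lemma 1(ii). Since $\mathcal Q$ is open, it vanishes on the image of $\Phi_L$. By Lemma 1(i), it then vanishes for all $(M,H)$, which includes $\mathcal F_K$.

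If $F$ is a universal estimating equation, its leading coefficient in $t$ is not identically zero on the moments. Hence $\theta$ is algebraic over $\mathbb R(m)$. Conversely, let $F$ be the minimal polynomial of $\theta$, with denominators cleared. It has distinct roots because the characteristic is zero. Its resultant is therefore not identically zero, and the first statement supplies a relevant pair $(M,H^K)$. □

## B Proof of the Dichotomy

Fix $K\ge2$. Let $Q_M$ be the distribution of data drawn from $M$ and then *blurred*: each recorded unstructured value is replaced by an independent uniform point in its cell of width $1/K$. By inclusion–exclusion, $Q_M$ depends on $M$ only through $m(M,H^K)$.

**Lemma B.1** (Re-encoding)**.** Let $M_0$ be a step model of resolution $K$, and let $M\in\mathcal F_K$ satisfy $\|M-M_0\|_\infty\le\varepsilon$. For every estimator and every bounded measurable loss $\varphi$,
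$$\mathbb E_{Q_M}\varphi\{\widehat\theta-\theta(M)\}\le\sup_{\|M'-M_0\|_\infty\le\varepsilon}\mathbb E_{M'}\varphi\{\widehat\theta-\theta(M')\}.$$

*Proof.* Split each of the $K$ cells into $T$ equal pieces, where $T$ is a multiple of $N$. For each unstructured variable and each cell, independently permute the pieces uniformly at random. This defines measure-preserving bijections $\pi_j$ of $[0,1)$.

Let $M^\pi$ be the model obtained by re-encoding $X_j$ as $\pi_j(X_j)$ in every mechanism. Known mechanisms are unaffected by Assumption 1, and $\theta(M^\pi)=\theta(M)$. Since $M_0^\pi=M_0$, we have $\|M^\pi-M_0\|_\infty\le\varepsilon$.

Data from $M^\pi$ are obtained by applying $\pi$ to data from $M$. Let $\bar n$ be the total number of units. Under $M$, given the discrete variables and the subcells of width $1/(KN)$, the unstructured values are independent and uniform on their subcells. Two units therefore share a piece, for some variable, with probability at most $|\mathcal R|\binom{\bar n}2N/T$.

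When no piece is shared, the permuted pieces in each cell form a uniform sample without replacement. Positions within pieces are independent and uniform. Under $Q_M$, the same description holds with replacement. These two schemes differ in total variation by at most $|\mathcal R|\binom{\bar n}2/T$.

Thus the data distribution, averaged over $\pi$, is within $|\mathcal R|\bar n^2N/T$ of $Q_M$. The supremum is at least the average over $\pi$. Let $T\to\infty$. □

*Proof of Theorem 1.*

1. *If (iii) fails, then (2) holds.* Let $M_0$ have resolution $K$, where we may take $K\ge2$. Let $\omega(\varepsilon)$ be the maximum of $|\theta(M_1)-\theta(M_2)|$ over $M_1,M_2\in\mathcal F_K$ satisfying
$$\|M_1-M_0\|_\infty\le\varepsilon,\quad\|M_2-M_0\|_\infty\le\varepsilon,\quad m(M_1,H^K)=m(M_2,H^K).$$
   By Lemma A.1, $\theta$ is not algebraic over $\mathbb R(m)$ on $\mathcal F_K$. Generic interior points of $\mathcal F_K$ come arbitrarily close to $M_0$. At such a point, $dm$ has locally constant rank, and $d\theta$ does not vanish on $\ker dm$ by Fact 1. The constant rank theorem gives a curve through the point on which $m$ is constant and $\theta$ is not. Hence $\omega(\varepsilon)>0$ for every $\varepsilon>0$.

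   The function $\omega$ is semialgebraic and nondecreasing. Fact 2, applied to $x\mapsto1/\omega(1/x)$, gives $\omega(\varepsilon)\ge2c\varepsilon^\kappa$ on $(0,1]$ for some $c,\kappa>0$.

   For a maximizing pair, $Q_{M_1}=Q_{M_2}$. The two events $\{|\widehat\theta-\theta(M_i)|<c\varepsilon^\kappa\}$ are disjoint, so one has probability at most $1/2$ under this distribution. Lemma B.1 with an indicator loss gives (2).

2. *(ii) implies (iii).* Suppose (iii) fails, and fix an estimator and $a_n\to0$. For a positive integer $C$, let $\mathcal A_C$ be the set of models with
$$\Pr\nolimits_M\{|\widehat\theta_n-\theta(M)|>Ca_n\}\le1/4\quad\text{for all }n\ge C.$$
   Each probability is lower semicontinuous in $M$, by continuity in total variation, continuity of $\theta$, and Fatou's lemma. So $\mathcal A_C$ is closed. Every nonempty open set contains a $\|\cdot\|_\infty$ ball around a step model, so (2) implies that $\mathcal A_C$ has empty interior. The models at which the error is $O_p(a_n)$ lie in the meager set $\bigcup_C\mathcal A_C$.

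3. *(iii) implies (iv).* Let $(F,H)$ be relevant at $M^*$. The set of models at which it is relevant is open. On the segment from any model to $M^*$, the function $\Delta_F\{m(\cdot,H)\}$ is a polynomial that is nonzero at $M^*$. The set is therefore dense.

   Fix $M$ in this set. Then $\theta(M)$ is a simple root of $F\{m(M,H),\cdot\}$. By the implicit function theorem, near $(m(M,H),\theta(M))$ the equation $F(m,t)=0$ is equivalent to $t=\psi(m)$ for a smooth $\psi$. Extend $\psi$ to be smooth with compact support. By continuity, $\theta(M')=\psi\{m(M',H)\}$ for all $M'$ near $M$. Writing $m'=m(M',H)$,
$$\psi(\widehat m)-\theta(M')=\nabla\psi(m')^\top(\widehat m-m')+O(\|\widehat m-m'\|^2).\tag{6}$$
   The summands of $\widehat m$ are bounded, so (6) is $O_p(n^{-1/2})$ uniformly.

4. *(iv) implies (i), and (i) implies (ii).* The first is immediate. Uniform consistency on a set gives a common rate $a_n\to0$ on it. A nonempty open set is non-meager by the Baire category theorem. □

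## C Proof of the Complete Criterion

We prove Theorem 2. Its condition (iii) says that appending the row $(\nabla\theta^\top,0)$ does not raise the rank of (4). It therefore either holds for generic $\gamma$ or fails for generic $\gamma$. By Theorem 1, (ii) implies (i).

1. *Moments as multilinear forms.* Fix $L$, and introduce variables $h_j=(h_{j1},\dots,h_{jL})$ for $j\in\mathcal R$. Let $\mathcal H_B$ be the space of multilinear forms in $(h_j)_{j\in B}$.

   A cluster in dimension $L$ is a cluster $c$ in dimension one, together with indices $(\ell_j)_{j\in B(c)}$. Collect its coordinates in
$$q_c(h)=\sum_\ell q_{c,\ell}\prod_{j\in B(c)}h_{j\ell_j}\in\mathcal H_{B(c)}.$$
   For $w\in\mathcal Z_B$, write $w[q]\in\mathcal H_B$ for the result of substituting $q_c(h)$ for each $z_c$.

   A moment $m_b$ with set $B$ satisfies $m_b(\gamma,\cdot)\in\mathcal Z_B$. By (3), the corresponding moments in dimension $L$ are the coefficients of $m_b(\gamma,\cdot)[q]$. A direction $(u,\dot q)$ thus lies in $\ker dm$ exactly when
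$$(u^\top\nabla_\gamma m_b)[q]+\sum_c\frac{\partial m_b}{\partial z_c}[q]\;\dot q_c=0\quad\text{for every }b.\tag{7}$$

2. *(i) implies (iii).* Suppose (iii) fails. For generic $\gamma$, take a solution $(u,w)$ of (4) with $u^\top\nabla\theta\ne0$. For any $L$ and any forms $q_c$, the choice $\dot q_c=w_c[q]$ solves (7). By Fact 1, $\theta$ is not algebraic over $\mathbb R(m)$ in any dimension. By Lemma A.1, there is no universal estimating equation.

3. *A decomposition in dimension $L_0$.* For $L=L_0$, choose monomials $q_c^*\in\mathcal H_{B(c)}$, no two of which share a variable $h_{j\ell}$. The definition of $L_0$ makes this possible. Let $\mathcal E_B$ be the span of the monomials in $\mathcal H_B$ that are divisible by no $q_c^*$, so that $\mathcal E_\emptyset=\mathbb R$. For any $q$, define the linear map
$$T_B^q:\bigoplus_{B'\subseteq B}\mathcal Z_{B\setminus B'}\otimes\mathcal E_{B'}\to\mathcal H_B,\qquad w\otimes e\mapsto w[q]\,e .$$
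   The $q_c^*$ are pairwise coprime. Each monomial of $\mathcal H_B$ therefore factors uniquely as the product of all the $q_c^*$ that divide it and a monomial divisible by none. The corresponding sets $B(c)$ are disjoint, because the monomial has only one variable for each $j\in B$.

   Hence $T_B^{q^*}$ maps a basis bijectively to a basis. The determinant of $T_B^q$ is a polynomial in $q$ that is nonzero at $q^*$. For generic $q$, all the maps $T_B^q$ are invertible.

   For such $q$ and $f\in\mathcal H_B$, let $\operatorname{pr}(f)\in\mathcal Z_B$ be the component of $(T_B^q)^{-1}f$ with $B'=\emptyset$. If $w\in\mathcal Z_{B_1}$ and $B_1\cap B=\emptyset$, multiplying the decomposition of $f$ by $w[q]$ gives the decomposition of $w[q]f$. Therefore
$$\operatorname{pr}(w[q]\,f)=w\operatorname{pr}(f),\qquad\operatorname{pr}(1)=1.\tag{8}$$

4. *(iii) implies (ii).* Suppose (ii) fails. By Lemma A.1 and Fact 1, at generic $(\gamma,q)$ in dimension $L_0$ there is a solution $(u,\dot q)$ of (7) with $u^\top\nabla\theta\ne0$.

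   For a moment with set $B$, the derivative $\partial m_b/\partial z_c$ is zero unless $B(c)\subseteq B$, in which case it lies in $\mathcal Z_{B\setminus B(c)}$. Apply $\operatorname{pr}$ to (7) and use (8). The result is (4), with the same $u$ and with $w_c=\operatorname{pr}(\dot q_c)$. So (iii) fails. □

## D Estimation and Inference Proofs

### D.1 Proof of Proposition 1

Condition on TRAIN. By Hoeffding's inequality and the union bound, $\|\widehat m-m(M,\widehat H)\|_\infty\le\rho_n$ with probability at least $1-\alpha$. Since $F\{m(M,\widehat H),\theta\}=0$, this event implies $\theta\in\mathcal C_n$.

Suppose $\widehat\Delta=\Delta_F(\widehat m)\ne0$. The polynomial $F(\widehat m,\cdot)^2-(\Lambda\rho_n)^2$ has degree $2d$ and a positive leading coefficient, so it is nonpositive on at most $d$ intervals. The resultant can be written as $A_1F+A_2\partial_tF$ for polynomials $A_1,A_2$. Let $C_0$ bound their absolute values on $[0,1]^r\times\Theta$.

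If $C_0\Lambda\rho_n\le|\widehat\Delta|/2$, then $|\partial_tF|\ge|\widehat\Delta|/(2C_0)$ on $\mathcal C_n$. Each interval then has length at most $4C_0\Lambda\rho_n/|\widehat\Delta|$. Otherwise, the total length is at most $|\Theta|\le2C_0\Lambda|\Theta|\rho_n/|\widehat\Delta|$. This proves (i).

For (ii), dominated convergence gives $m(M,\widehat H)\to m(M,\widetilde H)$ and $\Sigma(M,\widehat H)\to\Sigma(M,\widetilde H)$ in probability. Let $\psi$ be the implicit function at $(m(M,\widetilde H),\theta)$. With probability tending to one, $\theta=\psi\{m(M,\widehat H)\}$ and $\widehat\theta=\psi(\widehat m)$. Apply the expansion (6) and the Lindeberg central limit theorem, conditionally on TRAIN. □

### D.2 Proof of Theorem 3

1. *The exceptional set.* Set $\sigma(M;F,H)=\infty$ where the pair is not relevant. Each such function is upper semicontinuous, and hence so is $\sigma_*$. Its discontinuities lie in the boundaries of the open sets $\{\sigma_*<a\}$ with $a$ rational, so they form a meager set. By Step 3 of the proof of Theorem 1, $\sigma_*$ is finite on an open dense set. Fix $M$ at which $\sigma_*$ is finite and continuous.

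2. *Upper bound.* Take any pair $(F,H)$ relevant at $M$. The summands in (6) are bounded, so the normal approximation holds uniformly near $M$. For small $\varepsilon$, the upper limit of the maximal risk of $\psi(\widehat m)$ is at most
$$\sup_{\|M'-M\|_1<\varepsilon}\mathbb E\varphi\{\sigma(M';F,H)Z\}.$$
   Let $\varepsilon\downarrow0$ and take the infimum over $(F,H)$.

3. *A parametric submodel.* Fix $\varepsilon>0$. Choose a step model $M_0$ of resolution $K>L_0$ and a $\|\cdot\|_\infty$ ball around it that lies within the $\varepsilon$ ball around $M$. Work on $\mathcal F_K$ with $H=H^K$.

   Choose coordinates $m_I$ that form a transcendence basis of $\mathbb R(m)$. By Theorem 2 and Lemma A.1, $\theta$ is algebraic over $\mathbb R(m_I)$. Let $F_0(m_I,t)$ be its minimal polynomial. For $b\notin I$, let $F_b(m_I,m_b)$ be the minimal polynomial of $m_b$. Clear denominators in each.

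   Choose a generic interior point $M_1$ of $\mathcal F_K$, strictly inside the $\|\cdot\|_\infty$ ball. At this point, $dm_I$ has full row rank and all these polynomials have nonzero resultants. There is then a smooth submodel through $M_1$ parametrized by $m_I$. (If $I$ is empty, then $\theta$ is constant and the theorem is trivial.)

   Group the blurred data into $n$ i.i.d. tuples, each with one unit per sample. Cell probabilities are smooth on the submodel. Their supports are constant, because the unknown densities are positive. The submodel is therefore differentiable in quadratic mean. Its information is nonsingular, because $m_I$ is a linear function of the cell probabilities.

4. *Its efficiency bound comes from an equation.* The efficient influence function for $\theta$ is a sum, over samples, of functions of the observed cell. The functions in (1) with $H=H^K$ span all functions of the cell. The efficiency bound thus equals $\lambda^\top\Sigma(M_1,H^K)\lambda$, for a vector $\lambda$ that satisfies $d\theta=\lambda^\top dm$ on the submodel at $M_1$. Define
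$$F=F_0-\sum_{b\notin I}\lambda_b\,\frac{\partial_tF_0}{\partial_{m_b}F_b}\bigg|_{M_1}F_b .$$
   By Lemma A.1, $F_0$ and each $F_b$ vanish for all models and representations. The $F_b$ do not involve $t$, so $F$ is a universal estimating equation that is relevant at $M_1$.

   The vector $\lambda'=-\nabla_mF/\partial_tF$ at $M_1$ agrees with $\lambda$ outside $I$. Differentiating $F=0$ gives $d\theta=\lambda'^\top dm$. Since $dm_I$ has full rank, $\lambda'=\lambda$. The efficiency bound is therefore $\sigma^2(M_1;F,H^K)\ge\sigma_*^2(M_1)$.

5. *Lower bound.* By Lemma B.1 and Fact 3, the lower limit of the minimax risk is at least $\mathbb E\varphi\{\sigma_*(M_1)Z\}$. As $\varepsilon\downarrow0$, we have $M_1\to M$ and so $\sigma_*(M_1)\to\sigma_*(M)$. □

### D.3 Proof of Corollary 1

Up to a known factor, the moments involving $R$ are the vectors $\mathbb E\{\mathrm{PRED}(R)H_\ell(R)\}$. As $H_\ell$ ranges over bounded functions, these vectors fill a linear space. Its orthogonal complement is $\{g:\mathbb E[g(W)\mid R]=0\}$.

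Suppose $M'$ has the same restrictions and the same distributions of the $V_s$ as $M$. Then $m(M',H')=m(M,H)$ for some $H'$. Hence $\theta(M')$ is one of the $d$ roots of $F\{m(M,H),\cdot\}$, which proves (i).

For (ii), replace $H$ by $\mathbb E\{H\mid\mathrm{PRED}(R)\}$. The variables $W$ and $R$ are independent given $\mathrm{PRED}(R)$. Each function in (1) is therefore replaced by its conditional expectation given $W$ and $\mathrm{PRED}(R)$. This preserves $m$ and $\lambda$, and weakly reduces $\Sigma$ in the positive semidefinite order. □

## E Proofs for Section 5

### E.1 Proof of Proposition 2

Let $O$ be the set of other variables whose lineages in regime 1 overlap $\tau_1(Y)$. Suppose no variable outside $O$ has $Y$ as an input. Let $u$ equal one on each singleton cluster whose atom has lineage $\tau_1(Y)$, and zero elsewhere. These coordinates occur only in regime 1.

In (3), the factor for $Y$ is $g$ if $x_Y=1$ and $1-g$ if $x_Y=0$, for a single atom $g$. The singleton $\{g\}$ is a component of a monomial exactly when the monomial contains $g$ and no atom at a variable in $O$. The derivative of $G_1(x,B,\ell)$ along $u$ is therefore
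$$(2x_Y-1)\;1\{B\cap O=\emptyset,\ x_{O\cap\mathcal V}=0\}\;\big\langle\text{product of the factors outside }O\cup\{Y\}\big\rangle .$$
The last two terms do not depend on $x_Y$. Every moment of regime 1 sums over $x_Y$, so its derivative is zero. Thus $(u,0)$ solves (4).

For $P_1(Y=1)$, set $B=\emptyset$ and $x_Y=1$. Summing over the other discrete variables in reverse causal order gives derivative one. Hence $u^\top\nabla\theta=1$, and the design is not rate-free by Theorem 2. □

### E.2 Proof of Proposition 3

Index vectors by the $2k$ values of $(U,Y)$. Let $\nu_s$ be the distribution of $(U,Y)$ in arm $s$, and let $\iota$ be the indicator of $Y=1$, so that $\theta=\iota^\top(\nu_1-\nu_0)$. Let $\Pi$ have one column for each $(j,y)$, equal to the distribution of $(U,Y)$ in labeled sample $j$ with the entries for $Y\ne y$ set to zero.

Suppose $J\ge k$, and use $k$ labeled samples. Let $\Gamma$ have columns $\mathbb E(H\mid U,Y)$. Then
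$$\begin{pmatrix}A&\mathbb E_1H-\mathbb E_0H\\ b^\top&\theta\end{pmatrix}=\begin{pmatrix}\Gamma\\ \iota^\top\end{pmatrix}\begin{pmatrix}\Pi&\nu_1-\nu_0\end{pmatrix}.$$
This matrix has order $2k+1$ and rank at most $2k$, so its determinant is zero. Moreover, $\det A=\det\Gamma\det\Pi$. This is nonzero when $H$ indicates the value of $(U,Y)$, each labeled sample concentrates on a different value of $U$, and both outcomes occur in each.

For the variant with a baseline image, column $(j,y)$ of $\Pi$ has entries $P_o(U=\cdot,Y=y)\,\mathbb E(H_{0j}\mid U=\cdot)$. The same factorization holds. It is relevant when the features $H_{0j}$ indicate the values of $U$, $H$ indicates those of $(U,Y)$, and all values of $(U,Y)$ occur.

Suppose $J<k$. In dimension one, the nontrivial moments are $\nu_0^\top z$, $\nu_1^\top z$, $\Pi^\top z$, and $\Pi^\top\mathbf 1$. The columns of $\Pi$ and the vector $\nu_0$ span at most $2k-1$ dimensions. For generic $\gamma$, there is therefore a vector $a$ orthogonal to all of them, with $a^\top\nu_1=1$.

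Choose $v$ with $\mathbf 1^\top v=0$ and $\iota^\top v=1$. Let $u$ move $\nu_1$ in the direction $v$, holding the other distributions fixed. This is possible at generic $\gamma$, where conditional probabilities and joint distributions are equivalent local coordinates. Let $w=-a\,v^\top z$. Then $(u,w)$ solves (4) and $u^\top\nabla\theta=1$. By Theorem 2, the design is not rate-free. □
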